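# Gaussian Mixture First Stages for Conditional Moment Restrictions: Worst-Case Bias, Variance Floors and Multivariate Treatments

Claude

*Autonomous unpublished manuscript*

## Abstract

Two-stage estimators for conditional moment restrictions (CMRs), such as DeepIV and DML-CMR, fit a mixture of $M$ Gaussians to the treatment and integrate the structural function against it. Existing guarantees are stated in terms of the error of the fitted density, which does not vanish uniformly over bounded densities. We determine the order of the bias when the mixture is fitted by maximum likelihood. For a scalar treatment with density at most $B$, Lipschitz structural functions and ill-posedness $\nu$, the worst-case bias is of order $\min\{1,\nu\sqrt{\log B/M}\}$. In the worst case, $M$ fitted components are therefore worth no more than $M$ Monte Carlo draws. The upper bound follows from a new transport inequality: the squared Wasserstein error of a maximum likelihood mixture is bounded by the likelihood gained from *one* further component. The lower bound on the integration error holds for every continuous function of polynomial growth other than a quadratic. We also show that a suitable variance floor improves the rate to nearly $1/M$. With two or more treatments, diagonal and full covariances leave a constant bias for every $M$, whereas spherical covariances converge.

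## 1 Introduction

We consider the estimation of a function $f_0\in\mathcal F$ from a treatment $X\in\mathbb R^d$, an instrument $C$ and an outcome $Y$ that satisfy the *conditional moment restriction*
$$\mathbb E[Y-f_0(X)\mid C]=0.\tag{P}$$
Instrumental variable (IV) regression and proximal causal learning both take this form.

A widely used approach models the law of $X$ given $C$ by a mixture density network (Bishop, 1994), which outputs a mixture of $M$ Gaussians. A second stage then solves (P) under the fitted law. Hartford et al. (2017) introduced this design, with the network trained by maximum likelihood. Shao et al. (2025) adopt it in their DML-CMR estimator, use $M=10$ in their experiments, and state an $N^{-1/2}$ rate, where $N$ is the sample size, when the first stage has error $o(N^{-1/4})$.

The true law is rarely a finite mixture, so some bias survives unlimited data and exact optimisation. One might expect this bias to be small, since the second stage only needs integrals of regular functions. Indeed, $M$ well-placed atoms integrate every Lipschitz function with error $O(1/M)$. However, the likelihood spends components on fine features of the density that hardly affect these integrals.

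In this work, we determine what this costs. Our contributions are as follows.

- In Section 4.1, we bound the Wasserstein error of a maximum likelihood mixture by the square root of the gain from one additional component. The bound requires only a third moment.
- In Sections 4.2 and 4.3, we prove matching upper and lower bounds on the bias. They are sharp simultaneously in the number of components, the density bound and the ill-posedness.
- In Section 4.4, we give two remedies: a variance floor that nearly squares the error, and a rule for choosing $M$ that attains $N^{-1/2}$ for discrete instruments.
- In Section 4.5, we show that no number of diagonal or full-covariance components controls the worst-case bias when $d\ge2$.

Quadratic functions are the only ones that escape the lower bound. In every IV benchmark of Shao et al. (2025), the structural function is affine or quadratic in the treatment, so those experiments cannot display this bias.

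## 2 Related Works

### 2.1 Two-Stage Estimators for CMRs

Li et al. (2024) analyse a regularised version of DeepIV through the accuracy of the fitted conditional density. Ghassami et al. (2025) debias the second-stage loss with its influence function, and state their bounds in terms of the error of the fitted operator. Meunier et al. (2024) and Kim et al. (2025) obtain minimax rates for first stages based on kernel and neural feature regression. Mixture first stages remain standard baselines (Luo et al., 2026). We know of no earlier result that determines their bias as a function of $M$.

### 2.2 Gaussian Mixtures

Most approximation results concern the density. Li and Barron (1999) obtain a $1/M$ bound in Kullback–Leibler (KL) divergence, with a constant that depends on density ratios between components. Norets (2010) and Kruijer et al. (2010) obtain rates under smoothness. Ho et al. (2022) treat well-specified mixtures of experts, and Ma et al. (2025) study the best finite approximation of a Gaussian location mixture.

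A KL bound implies a Wasserstein bound (Bolley and Villani, 2005). This route gives no rate in our setting, because the worst-case KL error over bounded densities stays bounded away from zero (Remark 11). Likelihood estimators over smoothness balls can converge faster in weak norms than in density (Nickl, 2007). We quantify this effect for the non-convex and misspecified class of $M$-component mixtures.

Our proofs borrow several ideas. The fixed-point identities are classical (Behboodian, 1970; Dempster et al., 1977). Perturbation by one component is due to Lindsay (1983), and the cost of merging components appears in Runnalls (2007). We interpolate along a diffusion in the spirit of Otto and Villani (2000), and use local moment matching as in Ghosal and van der Vaart (2007). Our hard distribution is a perturbed version of the claw density of Marron and Wand (1992).

## 3 Preliminaries

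### Notations

We write $Pf=\int f\,dP$ and $\|P\|_k=(P|x|^k)^{1/k}$, and identify a law $Q$ with its density $q$. The density of $\mathcal N(\mu,tI_d)$ is $\phi_{\mu,t}$, and $\phi=\phi_{0,1}$. The Wasserstein distance $W_1(P,Q)$ is the supremum of $Pf-Qf$ over 1-Lipschitz $f$. Unless stated otherwise, $\lesssim$ hides constants that depend only on $d$. For $B\ge2$, we let $\mathcal P_B$ be the set of laws on $\mathbb R$ with density at most $B$ and $\|P\|_3\le3$, and we put
$$\delta(M,B)=\min\Big\{1,\sqrt{\tfrac{\log B}{M}}\Big\}.$$

### 3.1 Maximum Likelihood Mixtures

Fix a *floor* $\tau\ge0$. A component is *admissible* if it has the form $\phi_{\mu,\sigma^2}$ with $\sigma>0$ and $\sigma\ge\tau$. In Section 4.5 we also consider diagonal and full covariance matrices, with $\tau=0$. Throughout, $P$ has a finite second moment, and either $\tau>0$ or $P$ has a bounded density. In particular, $P$ may be an empirical measure when $\tau>0$.

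**Definition 1 (Fit and gain).** Let $\mathcal Q_M$ be the set of mixtures of at most $M$ admissible components. Let $\ell(q)=P\log q$ and $\ell_M=\sup_{\mathcal Q_M}\ell$. An *$M$-fit* of $P$ is a maximiser of $\ell$ over $\mathcal Q_M$. The *gain* is $\lambda_M=\ell_{M+1}-\ell_M$.

For a mixture $q=\sum_jw_j\phi_j$ with positive weights, define
$$r_j=w_j\phi_j/q,\qquad \bar w_j=Pr_j,\qquad dP_j=r_j\,dP/\bar w_j .$$
Let $\bar\phi_j$ be the admissible Gaussian that maximises $P_j\log\bar\phi_j$. It has the mean $\bar\mu_j$ of $P_j$. In the spherical case its variance is $\bar\sigma_j^2=\max\{\tau^2,P_j|x-\bar\mu_j|^2/d\}$. In the other two cases it has the coordinate variances, or the covariance matrix, of $P_j$. The following facts are standard.

**Lemma 2 (Fixed points).** *An $M$-fit exists. Every $M$-fit satisfies $w_j=\bar w_j$ and $\phi_j=\bar\phi_j$ for all $j$. In particular, if $d=1$ and $\tau=0$, then $Qf=Pf$ for every polynomial $f$ of degree at most two.*

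### 3.2 The Two-Stage Estimator

Let $P_c$ be the law of $X$ given $C=c$, and put $s_0(c)=\mathbb E[Y\mid C=c]$ and $g_0(f,c)=P_cf$. DML-CMR minimises a cross-fitted average of $(\hat s(c)-\hat g(f,c))^2$ over $\mathcal F$.

To isolate the effect of $M$, we give the first stage unlimited data and an unrestricted network. It then returns $s_0$ and an $M$-fit $Q_c$ of each $P_c$, which we take to be measurable in $c$. The *population estimator* is any
$$f_M\in\arg\min_{f\in\mathcal F}\ \mathbb E\big[(s_0(C)-Q_Cf)^2\big].$$
Replacing $s_0(C)$ by $Y$ changes this loss by a constant, so $f_M$ is also the population version of DeepIV. As in Shao et al. (2025), the *ill-posedness* of the problem is
$$\sup_{f\in\mathcal F\setminus\{f_0\}}\frac{\|f-f_0\|_2}{\|g_0(f-f_0,\cdot)\|_2}.$$

## 4 The Bias of a Gaussian Mixture First Stage

We take $d=1$ until Section 4.5. All proofs are deferred to Appendix A.

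### 4.1 A Transport Inequality

Transport inequalities usually bound $W_1^2$ by the KL divergence, which is all the likelihood that remains to be gained. For a maximum likelihood mixture, the gain from the next component is enough.

**Theorem 3 (Transport inequality).** *Every $M$-fit $Q$ of a law $P$ on $\mathbb R$ satisfies*
$$W_1(P,Q)\lesssim\|P\|_3\sqrt{\lambda_M}+\tau .$$

To compare the two bounds, let $\tau=0$ and $P\in\mathcal P_B$, and let $Q_m$ be an $m$-fit. The gains telescope, so
$$\sum_{m\ge M}W_1(P,Q_m)^2\lesssim \mathrm{KL}(P\,\|\,Q_M).\tag{1}$$
On average over $m\in[M,2M]$, this improves the usual bound on $W_1$ by a factor of $\sqrt M$, whatever the smoothness of $P$.

### 4.2 Matching Upper and Lower Bounds

We bound the gain by showing that two components of any mixture can be merged cheaply.

**Theorem 4 (Upper bound).** *Let $B\ge2$, $\tau\le1$ and $\|P\|_3\le3$. Suppose that $P$ has density at most $B$, or that $\tau\ge1/B$. Then $\lambda_M\lesssim(\log B)/M$, and every $M$-fit satisfies*
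$$W_1(P,Q)\lesssim\delta(M,B)+\tau .$$

This rate cannot be improved, even for a single analytic integrand.

**Theorem 5 (Lower bound).** *Let $f$ be continuous, of polynomial growth, and not a polynomial of degree at most two. There are constants $\kappa,B_0>0$, depending only on $f$, with the following property. For all $M\ge2$, $B\ge B_0$ and $0\le\tau\le1/(BM)$, there is $P\in\mathcal P_B$ with $Pe^{x^2/4}\le2$ such that every $M$-fit satisfies*
$$Pf-Qf\ge\kappa\,\delta(M,B)\qquad\text{and}\qquad \mathrm{KL}(P\,\|\,Q)\le\delta(M,B)^2 .$$

The hard law consists of a slightly non-Gaussian background and a comb with $M-1$ teeth. Each tooth is worth about $(\log B)/M$ in likelihood. The fit therefore gives the background a single component as long as the background's KL divergence from normality is below that amount. Since $\lambda_M\le\mathrm{KL}(P\|Q)$, the example also shows that the square root in Theorem 3 is optimal.

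### 4.3 Consequences for DML-CMR

**Corollary 6 (Worst-case bias).** *There is an absolute constant $B_0$ such that the following holds for $M\ge2$, $B\ge B_0$, $\nu\ge4$ and $\tau\le1/(BM)$. Consider the problems (P) in which $\mathcal F$ consists of 1-Lipschitz functions bounded by one, the ill-posedness is at most $\nu$, and $P_c\in\mathcal P_B$ for all $c$. Over these problems,*
$$\sup\|f_M-f_0\|_2\asymp\min\Big\{1,\ \nu\sqrt{\tfrac{\log B}{M}}\Big\}.$$
*The lower bound holds for every choice of fits, with a binary instrument and $\mathcal F=\{\theta\sin x:|\theta|\le1\}$.*

With a negligible floor, a uniform bias of order $N^{-1/2}$ thus requires order $N$ components.

The example also shows that first-stage accuracy $o(N^{-1/4})$ does not give the parametric rate. Fix $B$ and $\nu$, take $M=\lceil N^{3/5}\rceil$, and supply the second stage with $s_0$ and the population fits. By Theorem 5 and Pinsker's inequality, these fits have total variation error $O(N^{-3/10})$. Yet the estimator has error at least of order $N^{-3/10}$, for any sample and any folds.

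This does not formally contradict the convergence theorem of Shao et al. (2025), which assumes that the expected score has a non-singular Jacobian at the true parameter. That assumption fails here. The expected score is non-negative and vanishes at the true parameter, which is interior, so its derivative there is zero.

### 4.4 Two Remedies

A variance floor is usually viewed as a numerical safeguard. Its size in fact changes the rate.

**Proposition 7 (Variance floor).** *There is an absolute constant $A$ such that, if $M\ge2$, $Pe^{x^2/4}\le2$ and $A(\log M)^{3/2}/M\le\tau\le1$, then every $M$-fit satisfies $W_1(P,Q)\lesssim\tau$.*

This applies to the laws of Theorem 5. Raising the floor from $1/(B_0M)$ to $A(\log M)^{3/2}/M$ reduces their error from order $M^{-1/2}$ to $O((\log M)^{3/2}/M)$.

Alternatively, Theorem 3 suggests adding components until the gain is small. The threshold below is the Akaike penalty for the three parameters of a component.

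**Corollary 8 (Stopping rule).** *Suppose that $C$ takes finitely many values, $\mathbb E|X|^3+\mathbb EY^2<\infty$, and $\mathcal F$ consists of 1-Lipschitz functions with finite ill-posedness. Run DML-CMR with a fixed number of folds and $0<\tau\le N^{-1/2}$. For each fold and each $c$, use the $n$ training points with $C=c$ as follows: take their mean outcome as $\hat s(c)$, and take an $M$-fit of their treatments, where $M$ is the first value with $\lambda_M\le3/n$. Then $\|\hat f-f_0\|_2=O_P(N^{-1/2})$.*

No density is assumed here. Accurate density estimation is therefore not necessary for the parametric rate either.

### 4.5 Multivariate Treatments

With several treatments, one coordinate can absorb all the components.

**Theorem 9 (Multivariate treatments).** *Let $d\ge2$ and $\tau=0$.*

*(a) Let $f:\mathbb R\to\mathbb R$ be Lipschitz and not affine. There are $B,\kappa>0$, depending only on $f$, with the following property. For every $M$, there is a law $P$ with density at most $B$ and $\|P\|_{d+2}\lesssim1$ such that every $M$-fit with diagonal covariances, and every $M$-fit with full covariances, satisfies*
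$$\int f(x_1)\,d(P-Q)\ge\kappa .$$

*(b) If $P$ has density at most $B\ge2$, then every $M$-fit with spherical covariances satisfies*
$$W_1(P,Q)\lesssim M^{-1/d}\log^2(BM),$$
*where the constant depends only on $d$ and an upper bound on $\|P\|_{d+2}$.*

Enlarging the model from spherical to diagonal covariances can only raise the likelihood, but it removes the uniform guarantee. The proof also gives an IV problem with ill-posedness at most three in which the error of $f_M$ is bounded below independently of $M$.

## 5 Conclusion

We have determined the worst-case bias caused by a maximum likelihood Gaussian mixture first stage. It decays at the Monte Carlo rate for a scalar treatment, and need not decay for multivariate treatments. In the scalar case, the gain from one more component bounds the bias, and a well-chosen floor reduces it.

Our lower bounds concern exact population maximisers, and the hard law depends on $M$. Future work includes finite-sample lower bounds with growing $M$, and the exact behaviour for a fixed law, which (1) constrains.

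## Appendix A. Proofs

### A.1 Fixed Points

**Proof of Lemma 2.** For any mixture $q'=\sum_jw_j'\phi_j'$, Jensen's inequality with weights $r_j(x)$ gives
$$\ell(q')-\ell(q)\ge\sum_j\bar w_j\Big[\log\frac{w_j'}{w_j}+P_j\log\frac{\phi_j'}{\phi_j}\Big].\tag{2}$$
The right side vanishes at $(w_j,\phi_j)_j$ and is uniquely maximised at $(\bar w_j,\bar\phi_j)_j$. This update therefore never lowers $\ell$, and a fit equals its own update. If $d=1$ and $\tau=0$, then $\phi_j$ and $P_j$ share their first two moments. Hence so do $Q$ and $P=\sum_jw_jP_j$.

Suppose that $P$ has density at most $B$, and let $\bar\Sigma_j$ be the covariance of $\bar\phi_j$. By Markov's inequality, the ellipsoid $(x-\bar\mu_j)^\top\bar\Sigma_j^{-1}(x-\bar\mu_j)\le2d$ has $P_j$-mass at least $1/2$. Since $P_j$ has density at most $B/\bar w_j$,
$$\bar w_j\lesssim B\,(\det\bar\Sigma_j)^{1/2}.\tag{3}$$

For existence, take a maximising sequence and update each term once. By (3), or because $\tau>0$, the weighted components are uniformly bounded. Along a subsequence, each converges to a weighted admissible Gaussian or to zero. The convergence holds everywhere, except on a hyperplane when a covariance degenerates. That requires $\tau=0$, in which case hyperplanes are $P$-null. By the reverse Fatou lemma, the limit has $\ell\ge\ell_M$. Normalising its weights gives a fit. ∎

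For a spherical fit, the fixed-point identities and Jensen's inequality also give, for each $k\ge2$,
$$\sum_jw_j(|\mu_j|+\sigma_j)^k\le 2^k\big(\tau^k+P|x|^k\big).\tag{4}$$

### A.2 The Transport Inequality

We work with spherical components in any dimension. Group the components of an $M$-fit into *cells*
$$I_{k,l}=\{j:\ 2^k\le\sigma_j<2^{k+1},\ \ \mu_j\in2^k(l+[0,1)^d)\},\qquad k\in\mathbb Z,\ l\in\mathbb Z^d .$$
For a non-empty cell $I$, let $w_I=\sum_{j\in I}w_j$ and $\omega_j=w_j/w_I$. Put $q_I=\sum_{j\in I}\omega_j\phi_j$ and $P_I=\sum_{j\in I}\omega_jP_j$. By Lemma 2,
$$P=\sum_Iw_IP_I,\qquad dP_I=(q_I/q)\,dP,\qquad dP_j=(\phi_j/q_I)\,dP_I .$$

**Lemma 10 (One cell).** *Let $\rho>0$ and $\rho\ge\tau$. For $I=I_{k,l}$,*
$$W_1(P_I,Q_I)\lesssim\rho+\mathbf 1\{2^k\ge4\rho\}\sqrt{\frac{\lambda_M}{w_I}}\;2^{kd/2}\int_\rho^{2^k}r^{-d/2}\,dr .$$

**Proof.** Since $W_1(P_j,\phi_j)\le2\sqrt d\,\sigma_j$, we may assume that $2^k\ge4\rho$. After translating and rescaling, $k=0$, $l=0$ and $\tau\le\rho\le1/4$. The floor is then inactive on $I$, so $P_j|x-\mu_j|^2=d\sigma_j^2$. Fix any $\varepsilon>\sqrt{\lambda_M/w_I}$.

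*Step 1: adding a component.* Let $\psi$ be admissible and $a\in(0,1)$. Replacing $q_I$ by $(1-a)q_I+a\psi$ gives a mixture $q'\in\mathcal Q_{M+1}$. By concavity,
$$\log(q'/q)\ge(w_Iq_I/q)\log(1-a+a\psi/q_I).$$
Since $\ell(q')-\ell(q)\le\lambda_M$, we obtain
$$P_I\log(1-a+a\psi/q_I)\le\varepsilon^2 .\tag{5}$$

*Step 2: running the heat flow backwards.* For $0<t\le1/2$, define
$$\pi_t=\sum_{j\in I}\omega_j\phi_{\mu_j,\sigma_j^2-t},\qquad u_t(z)=P_I\big(\phi_{z,t}/q_I\big),\qquad p_t=u_t\pi_t .$$
Since $1/q_I(x)\lesssim e^{(|x|+\sqrt d)^2/2}$, the function $u_t$ is finite and smooth, and $\partial_tu_t=\frac12\Delta u_t$. Bayes' rule for Gaussians states that
$$\phi_{\mu,\sigma^2-t}(z)\,\phi_{z,t}(x)=\phi_{\mu,\sigma^2}(x)\,\phi_{x-\alpha(x-\mu),\,(1-\alpha)t}(z),\qquad\alpha=t/\sigma^2 .\tag{6}$$
It follows that $p_t$ is the density of
$$Z_t=X-\alpha_J(X-\mu_J)+\sqrt{(1-\alpha_J)t}\;\xi ,$$
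where $J\sim\omega$, $X\mid J\sim P_J$, $\alpha_j=t/\sigma_j^2\le1/2$, and $\xi$ is an independent standard Gaussian. Given $J=j$, the variable $Z_t$ has mean $\mu_j$ and $\mathbb E|Z_t-\mu_j|^2=d(\sigma_j^2-t)$. Hence
$$\int(1+|z|^2)(p_t-\pi_t)\,dz=0 .\tag{7}$$

*Step 3: a one-sided bound.* Let $\rho^2\le t\le1/2$, so that $\phi_{z,t}$ is admissible. Summing (6) over $j$ shows that
$$\phi_{z,t}/q_I\le R:=t^{-d/2}/\pi_t(z).$$
Apply (5) with $\psi=\phi_{z,t}$ and $a=b/(1+b)$, where $b>0$. Using $y/(1+y)\le\log(1+y)\le y$, we get
$$\frac{b\,u_t(z)}{1+bR}\le\varepsilon^2+b .$$
The choice $b=\varepsilon/\sqrt R$ gives $u_t(z)\le(1+\varepsilon\sqrt R)^2$. Equivalently,
$$\sqrt{p_t}\le\sqrt{\pi_t}+\eta,\qquad\eta:=\varepsilon t^{-d/4}.\tag{8}$$

*Step 4: a two-sided bound.* We claim that, for $\rho^2\le t\le1/2$,
$$E(t):=\int(1+|z|^2)\,|p_t-\pi_t|\,dz\lesssim\varepsilon t^{-d/4}.\tag{9}$$
Both densities have bounded second moments, so we may assume that $\eta\le1/2$.

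We first control the tails. Take $\psi=\phi_{0,16}$ and $a=\eta^2$ in (5). We have $\psi/q_I\ge e^{|x|^2/32}/A$ for a constant $A\ge e^d$ that depends only on $d$. Moreover, $\log(1-a+y)\ge\log(1-a)+(\log y)_+$. Therefore
$$P_I\big(|x|^2/32-\log(A/\eta^2)\big)_+\le\varepsilon^2+2\eta^2\le3\eta^2 .$$
With $L^2=64\log(A/\eta^2)$, this gives $\mathbb E[|X|^2;\,|X|>L]\lesssim\eta^2$. The same bound holds for $\xi$. Since $|Z_t|\le\max\{|X|,\sqrt d\}+|\xi|$, it follows that $\mathbb E[|Z_t|^2;\,|Z_t|>2L]\lesssim\eta^2$.

By (7), $E(t)=2\int(1+|z|^2)(p_t-\pi_t)_+$. On $\{|z|\le2L\}$, (8) gives $(p_t-\pi_t)_+\le2\eta\sqrt{\pi_t}+\eta^2$, and $\pi_t\lesssim e^{-|z|^2/16}$. Elsewhere we use the tail bound. Thus $E(t)\lesssim\eta+\eta^2L^{d+2}\lesssim\eta$, which is (9).

*Step 5: integrating over scales.* Put $v_t=u_t-1$, so that $p_t-\pi_t=v_t\pi_t$. Since $\partial_t\pi_t=-\frac12\Delta\pi_t$,
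$$\partial_t(v_t\pi_t)=\tfrac12\operatorname{div}(\pi_t\nabla v_t-v_t\nabla\pi_t).$$
We bound the two terms in turn. First, $|\nabla\pi_t|\lesssim(1+|z|)\pi_t$, so $\int|v_t||\nabla\pi_t|\lesssim E(t)$. Second, $v_t=v_{t/2}*\phi_{0,t/2}$, so
$$\int\pi_t|\nabla v_t|\le\frac2t\int|v_{t/2}(y)|\int|z-y|\,\phi_{z,t/2}(y)\,\pi_t(z)\,dz\,dy .$$
Apply (6) with $(\sigma_j^2-t/2,\ t/2)$ in place of $(\sigma^2,t)$. The inner integral is then $\lesssim\sqrt t\,(1+|y|)\,\pi_{t/2}(y)$, and hence $\int\pi_t|\nabla v_t|\lesssim t^{-1/2}E(t/2)$.

Let $t_0=2\rho^2$, and let $f$ be smooth, compactly supported and 1-Lipschitz. Such functions suffice to compute $W_1$. For $t_0\le t\le1/2$, the bounds above and (9) give
$$\Big|\frac d{dt}\int f\,(p_t-\pi_t)\Big|\lesssim\varepsilon\,t^{-1/2-d/4}.$$
At $t=1/2$, we have $|\int f(p_t-\pi_t)|\le E(1/2)\lesssim\varepsilon$. Integrating and substituting $r=\sqrt t$ yields
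$$W_1(p_{t_0},\pi_{t_0})\lesssim\varepsilon\int_\rho^1r^{-d/2}\,dr .$$
Finally, $W_1(P_I,p_{t_0})\le\mathbb E|X-Z_{t_0}|\lesssim\rho$. Also $W_1(Q_I,\pi_{t_0})\lesssim\rho$, because $q_I=\pi_{t_0}*\phi_{0,t_0}$. Letting $\varepsilon\downarrow\sqrt{\lambda_M/w_I}$ completes the proof. ∎

To sum over cells, let $\Omega_{k,l}=(1+2^k(1+|l|))^{d+2}$. If $\tau$ and $\|P\|_{d+2}$ are bounded, (4) gives $\sum_Iw_I\Omega_I\lesssim1$. In addition, $\sum_l\Omega_{k,l}^{-1}\lesssim2^{-kd}\min\{1,4^{-k}\}$. By the Cauchy–Schwarz inequality, any $a_k\ge0$ satisfy
$$\sum_{k,l}a_k\sqrt{w_{I_{k,l}}}\lesssim\Big(\sum_ka_k^2\,2^{-kd}\min\{1,4^{-k}\}\Big)^{1/2}.\tag{10}$$

**Proof of Theorem 3.** If $\tau\ge\|P\|_3$, then (4) gives $W_1(P,Q)\le P|x|+Q|x|\lesssim\tau$. Otherwise, rescale so that $\|P\|_3=1$. For $d=1$, letting $\rho\downarrow\tau$ in Lemma 10 gives
$$W_1(P,Q)\le\sum_Iw_IW_1(P_I,Q_I)\lesssim\tau+\sqrt{\lambda_M}\sum_{k,l}2^k\sqrt{w_{I_{k,l}}} .$$
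By (10), the last sum is $\lesssim(\sum_k2^{-|k|})^{1/2}\lesssim1$. ∎

### A.3 The Upper Bound

**Proof of Theorem 4.** Let $q$ have $M+1$ components. Assign each $j$ an admissible *target* $\psi_j$, with cost
$$e_j=\bar w_j\,P_j\log(\bar\phi_j/\psi_j)\ge0 .$$
Suppose that $i$ and $j$ share a target. Update $q$, and replace both $\bar\phi_i$ and $\bar\phi_j$ by that target. By (2), the resulting mixture $q'\in\mathcal Q_M$ has $\ell(q')\ge\ell(q)-e_i-e_j$. Under either hypothesis of the theorem, $\bar w_j\lesssim B\bar\sigma_j$.

*A crude bound.* Take $\psi_j=\phi$ for all $j$. In any dimension, $e_j\le\bar w_j[\log\bar\sigma_j^{-d}+P_j|x|^2/2]$. By (3) and Jensen's inequality, $\sum_je_j\lesssim\log(BM)+P|x|^2$. Merging the two cheapest components gives
$$\lambda_M\lesssim\frac{\log(BM)+P|x|^2}{M}.\tag{11}$$
This suffices for $M<16$.

*Removing the logarithm of $M$.* For $M\ge16$, let $k^*$ be the largest integer with $2^{k^*+3}\le M/2$. Consider the Gaussians $\phi_{z,\varsigma^2}$ with
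$$z=\tan(l2^{-k}),\qquad\varsigma=2^{-k}\sqrt{1+z^2},$$
where $k$ and $l$ are integers with $0\le k\le k^*$ and $|l|2^{-k}<\pi/2$. There are at most $2^{k+2}$ of them for each $k$, and so at most $M/2$ in total.

For component $j$, choose the largest $k\le k^*$ with $2^{-k}\ge\min\{\bar\sigma_j,1\}$. Choose $l2^{-k}$ by rounding $\arctan\bar\mu_j$ towards zero. This target is admissible, since $\varsigma\ge\min\{\bar\sigma_j,1\}\ge\tau$. The identity $\tan a-\tan b=\sin(a-b)/(\cos a\cos b)$ and the choice of $k$ give
$$\frac{(\bar\mu_j-z)^2}{\varsigma^2}\le1+\bar\mu_j^2,\qquad\frac{\operatorname{Var}P_j}{\varsigma^2}\le1+\operatorname{Var}P_j,\qquad\frac{\varsigma}{\bar\sigma_j}\le\sqrt{1+\bar\mu_j^2}\,\Big(2+\frac{2^{-k^*}}{\bar\sigma_j}\Big).$$
Since $2^{-k^*}<32/M$, there is an absolute constant $A$ such that
$$e_j\le\bar w_j\Big[1+P_jx^2+\log\Big(2+\frac{AB}{M\bar w_j}\Big)\Big].$$
By Jensen's inequality, $\sum_je_j\lesssim\log B$. Each of the $\lfloor M/2\rfloor+1$ cheapest components therefore has cost $\lesssim(\log B)/M$, and two of them share a target. This proves the bound on $\lambda_M$.

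The bound on $W_1$ follows from Theorem 3, together with $W_1(P,Q)\lesssim1$, which follows from (4). ∎

### A.4 The Lower Bound

**Proof of Theorem 5.** By continuity, there is $R\ge2$ such that $f$ is not a quadratic on $S=\{1/R\le|x|\le R\}$. Take the residual of $f$ after projection onto quadratics in $L^2(S,\phi)$. Rescale it, and extend it by zero, to obtain a function $h$ supported on $S$ with
$$|h|\le1,\qquad\int x^ih\phi=0\quad(i=0,1,2),\qquad\beta:=\int fh\phi>0 .\tag{12}$$

We choose small constants $\varepsilon_0\le1/4$ and then $b\le1/(4R)$, and set $B_0=(32/b)^2$. Hidden constants in this proof may depend on $f$, but not on $b$, $B$ or $M$. Put
$$n=M-1,\qquad D=\frac bn,\qquad\sigma=\frac1{Bn},\qquad z_i=(i-\tfrac12)D,\qquad\varepsilon=\varepsilon_0\,\delta(M,B),$$
and define
$$q^0=\frac12\phi+\frac1{2n}\sum_{i=1}^n\phi_{z_i,\sigma^2},\qquad p=q^0+\frac\varepsilon2h\phi .$$
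Since $\sum_i\phi_{z_i,\sigma^2}\le1/D+\phi(0)/\sigma$, we have $p\le B$. Direct calculation gives $\|P\|_3\le2$ and $Pe^{x^2/4}\le2$. Since $\sigma\ge\tau$, we have $q^0\in\mathcal Q_M$. Every $M$-fit therefore satisfies
$$\mathrm{KL}(P\|Q)\le\mathrm{KL}(P\|Q^0)\le\int\frac{(p-q^0)^2}{q^0}\le\frac{\varepsilon^2}2 .\tag{13}$$

*Step 1: every tooth takes a component.* Let $J_i=[(i-1)D,iD)$ and $T_i=[z_i-\sigma,z_i+\sigma]$. We claim that some component of $Q$ has mean in $J_i$ and standard deviation at most $D$.

Suppose not. On $J_i$, each component is then either monotone or varies by a factor of at most $e^{1/2}$. Since $\sigma\le D/4$, in either case its mass on $T_i$ is at most $8\sigma/D$ times its mass on $J_i$. Hence $Q(T_i\mid J_i)\le8/(bB)$.

On the other hand, $P(T_i)\ge0.34/n$ and $P(J_i)\le(0.5+0.3b)/n$, so $P(T_i\mid J_i)\ge1/2$. In the chain rule for KL divergence, the interval $J_i$ therefore contributes at least
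$$\frac1{3n}\Big(\frac12\log\frac{bB}8-\log2\Big)\ge\frac{\log B}{12n}.\tag{14}$$
This contradicts (13), and proves the claim.

These $n$ narrow components are distinct, so at most one component remains. We write it as $w\psi$, where $w\ge0$.

*Step 2: the log-likelihood ratio is almost quadratic on $S$.* A Gaussian with mean in $[0,b]$ and standard deviation at most $D$ has density $\lesssim D$ on $S$. On $S$, we thus have $q=w\psi+O(D)$ and $q^0=\phi/2+O(D)$. By (13) and Pinsker's inequality,
$$\int_S|w\psi-\phi/2|\lesssim\varepsilon_0+b .$$
If $\varepsilon_0$ and $b$ are small, then $\phi/4\le w\psi\le\phi$ on at least half of $S$. In particular $w>0$, and $H=\log(2w\psi/\phi)$ is a polynomial of degree at most two. It is bounded by $\log2$ in absolute value at three well-separated points of $S$, so Lagrange interpolation gives $|H|\lesssim1$ on $S$. Hence $w\psi\gtrsim1$ on $S$, and
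$$\log(q/q^0)=H+O(D)\quad\text{on }S .$$

*Step 3: the fit ignores the perturbation.* Since $\ell(q)\ge\ell(q^0)$,
$$0\le\int p\log\frac q{q^0}=-\mathrm{KL}(Q^0\|Q)+\frac\varepsilon2\int h\phi\log\frac q{q^0}.$$
By (12), $\int h\phi H=0$. Also $D\le2b/M\le2b\varepsilon/\varepsilon_0$. Therefore $\mathrm{KL}(Q^0\|Q)\lesssim\varepsilon D\lesssim b\varepsilon^2$. The KL divergence dominates $\int(\sqrt q-\sqrt{q^0})^2$, so the Cauchy–Schwarz inequality gives, for every function $F$,
$$|QF-Q^0F|\lesssim\sqrt b\,\varepsilon\,\big(QF^2+Q^0F^2\big)^{1/2}.\tag{15}$$
By (4) and polynomial growth, $Qf^2+Q^0f^2\lesssim1$. Since $Pf-Q^0f=\varepsilon\beta/2$, a sufficiently small $b$ gives $Pf-Qf\ge\varepsilon\beta/4$. ∎

**Remark 11.** Take $n=2M$ teeth and $\varepsilon=0$ in this construction. Any $Q\in\mathcal Q_M$ leaves at least $M$ intervals without a narrow component. Summing (14) gives $\mathrm{KL}(P\|Q)\ge(\log B)/24$. The KL error therefore does not vanish uniformly on $\mathcal P_B$ for $B\ge B_0$.

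**Proof of Corollary 6.** Let $e=\sup_cW_1(P_c,Q_c)$. Since $s_0(c)=P_cf_0$,
$$\|g_0(f_M-f_0,\cdot)\|_2\le e+\|Q_Cf_M-s_0(C)\|_2\le e+\|Q_Cf_0-s_0(C)\|_2\le2e .$$
Thus $\|f_M-f_0\|_2\le\min\{2,2\nu e\}$, and Theorem 4 gives the upper bound.

For the lower bound, use the construction above with $f=-\sin$, so that $h$ is odd. For $|\gamma|\le1$, put $F_\gamma(x)=\sin(x+\gamma)$. Then $Q^0F_\gamma-PF_\gamma=\frac12\varepsilon\beta\cos\gamma$. By (15), with $b$ small, every fit satisfies
$$QF_\gamma\ge PF_\gamma+\varepsilon\beta/8 .$$
The map $\gamma\mapsto PF_\gamma$ is continuous and lies within $1/4$ of $\frac12(1+e^{-1/2})\sin\gamma$. We can therefore choose $\gamma$ with $PF_\gamma=1/\nu$.

Let $U\sim P$, and let $C$ be an independent uniform sign. Set
$$X=C(U+\gamma),\qquad Y=\tfrac12\sin X+\tanh U-\mathbb E\tanh U .$$
Then (P) holds with $\theta_0=1/2$, and both conditional laws belong to $\mathcal P_B$. The ill-posedness is $\nu\|\sin X\|_2\le\nu$, and $\|\sin X\|_2\gtrsim1$ because $p\ge\phi/4$.

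Fits are equivariant under translation and reflection. Hence $Q_c\sin=c\,a_c$ with $a_c\ge1/\nu+\varepsilon\beta/8$, while $s_0(c)=c/(2\nu)$. The least-squares coefficient is a weighted average of the ratios $1/(2\nu a_c)$, whatever the frequencies of the two values of $c$. Each ratio is positive and at most $\frac12(1+\nu\varepsilon\beta/8)^{-1}$. The error is therefore $\gtrsim\min\{1,\nu\varepsilon\}$. ∎

### A.5 The Remedies

**Proof of Proposition 7.** Let $R=4\sqrt{\log M}$ and $n=\lceil11\log_2M\rceil+3$. We take $A\ge2$, so that $\tau\ge1/M$.

Any $q\in\mathcal Q_{M+1}$ has the form $G*\phi_{0,\tau^2}$ for a probability measure $G$. Move the mass of $G$ outside $[-R,R]$ to the nearest endpoint. This does not lower the density on $[-R,R]$. Divide $[-R,R]$ into $\lceil2R/\tau\rceil$ intervals of length at most $\tau$. On each, Carathéodory's theorem replaces $G$ by at most $n$ atoms with the same moments of orders $0,\dots,n-1$. Call the resulting mixture $\tilde q$.

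Fourier inversion gives $|\phi^{(n)}|\le n!$. Taylor expansion about the midpoints of the intervals then shows that, on $[-R,R]$,
$$\tilde q\ge q-2^{1-n}/\tau\ge q-M^{-2}\phi(R).$$
Put $q'=(1-M^{-2})\tilde q+M^{-2}\phi$. It has at most $n\lceil2R/\tau\rceil+1$ components, which is at most $M$ if $A$ is large.

On $[-R,R]$, we have $q'\ge(1-M^{-2})q$. Elsewhere, $\log(q/q')\le3\log M+x^2/2\le x^2$. The tail assumption gives $P[x^2;\,|x|>R]\lesssim M^{-2}$. Hence $\lambda_M\lesssim M^{-2}\le\tau^2$, and Theorem 3 applies. ∎

**Proof of Corollary 8.** The rule stops because $\ell_M$ is bounded in $M$ when $\tau>0$. For a given fold and value $c$, let $\hat P_c$ be the empirical law of the treatments and $\hat Q_c$ its fit. Theorem 3 gives $W_1(\hat Q_c,\hat P_c)=O_P(N^{-1/2})$. If $F_c$ is the distribution function of $P_c$, then, conditionally on $n$,
$$\mathbb E\,W_1(\hat P_c,P_c)\le n^{-1/2}\int\sqrt{F_c(1-F_c)} .$$
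The integral is finite under a third moment. Also $\hat s(c)-s_0(c)=O_P(N^{-1/2})$.

There is therefore $e_N=O_P(N^{-1/2})$ such that, for all folds, all $c$ and all $f\in\mathcal F$,
$$|\hat s(c)-\hat Q_cf-g_0(f_0-f,c)|\le e_N .$$
Comparing the losses of $\hat f$ and $f_0$ shows that $g_0(f_0-\hat f,\cdot)$ has empirical $L^2$ norm at most $2e_N$. With probability tending to one, the frequency of each $c$ is at least half its probability. Finite ill-posedness completes the proof. ∎

### A.6 Multivariate Treatments

**Proof of Theorem 9(a).** Take $h$ and $\beta$ as in (12), and a small constant $\varepsilon\le1/6$. Let $P$ have independent coordinates, with
$$X_1\sim\phi\,(1+\varepsilon h),\qquad X_2\sim\frac1M\sum_{i=1}^M\phi_{i/M,\,(\varepsilon/M)^2},$$
and the remaining coordinates standard Gaussian. Its density is at most $1+1/\varepsilon$, and $\|P\|_{d+2}\lesssim1$. Removing $h$ gives a mixture of $M$ diagonal Gaussians, so every fit has $\mathrm{KL}(P\|Q)\le\varepsilon^2$.

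Extend $P$ and $Q$ to laws of $(X,J)$ by drawing $J=j$ with probability $r_j(X)$. This leaves the KL divergence unchanged. Comparison with the Hellinger distance gives, for every event $E$,
$$\big|\sqrt{P(E)}-\sqrt{Q(E)}\big|\le\varepsilon .\tag{16}$$
Let $T_i=\{x:|x_2-i/M|\le1/(4M)\}$, and let $G$ be the complement of these slabs. Chebyshev's inequality gives $P(G)\le16\varepsilon^2$, so $Q(G)\le25\varepsilon^2$. Also $1/(2M)\le P(T_i)\le1/M$.

*The label is almost a function of $X_2$.* Assign component $j$ to the slab $T_{i(j)}$ nearest its mean. For any other slab, consider the adjacent strip of width $1/(4M)$ on the side facing that mean. By monotonicity, $\phi_j$ gives the slab at most twice the mass of the strip. These strips are disjoint and lie in $G$. Hence
$$Q(X\notin T_{i(J)})\le3Q(G)\le75\varepsilon^2,$$
and (16) gives $P(X\notin T_{i(J)})\le100\varepsilon^2$.

It follows that at most $200\varepsilon^2M$ slabs have no component. There are at most $M$ components, so at most the same number of slabs have two or more. If $X$ lies in a slab with exactly one component, let $J'$ be that component. Otherwise, let $J'=1$. Then $J'$ is a function of $X_2$, and $P(J\ne J')\le300\varepsilon^2$.

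*The first marginal is almost Gaussian.* Let $F(x)$ be $x$ or $x^2-1$. Under $P$, the variable $F(X_1)$ is centred and independent of $J'$. By Hölder's inequality,
$$\sum_j\big|\mathbb E[F(X_1);\,J=j]\big|\le2\,\mathbb E\big[|F(X_1)|;\,J\ne J'\big]\lesssim\varepsilon^{3/2}.$$
Write the first marginal of $\phi_j$ as $\mathcal N(a_j,b_j^2)$. By Lemma 2, the last display means that
$$\sum_jw_j\big(|a_j|+|a_j^2+b_j^2-1|\big)\lesssim\varepsilon^{3/2}.$$
Moreover,
$$W_1\big(\mathcal N(a,b^2),\mathcal N(0,1)\big)\le|a|+|b-1|\le2|a|+|a^2+b^2-1| .$$
The first marginal of $Q$ is therefore within $O(\varepsilon^{3/2})$ of $\mathcal N(0,1)$ in $W_1$, with an absolute constant. Consequently,
$$\int f(x_1)\,d(P-Q)=\varepsilon\beta+O(\varepsilon^{3/2})\ge\varepsilon\beta/2$$
for sufficiently small $\varepsilon$.

For the IV problem, take $f=-\sin$ and repeat the construction of Corollary 6, shifting the first coordinate by $\gamma=1$. The true mean of $\sin(X_1+1)$ is at least $e^{-1/2}\sin1-\varepsilon\ge1/3$, so the ill-posedness is at most three. The fitted mean exceeds the true mean by $\varepsilon\beta\cos1+O(\varepsilon^{3/2})$. The coefficient is therefore bounded away from $\theta_0$, uniformly in $M$. ∎

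**Proof of Theorem 9(b).** Take $\rho=M^{-1/d}/2$. For $d\ge2$ and $2^k\ge4\rho$,
$$\int_\rho^{2^k}r^{-d/2}\,dr\le\rho^{1-d/2}\log(2^k/\rho).$$
Apply Lemma 10, and then (10) with $a_k=\mathbf 1\{2^k\ge4\rho\}\,2^{kd/2}\log(2^k/\rho)$. This gives
$$W_1(P,Q)\lesssim\rho+\sqrt{\lambda_M}\;\rho^{1-d/2}\log^{3/2}(1/\rho).$$
Substituting (11) proves the claim. ∎

## References

- J. Behboodian. On a mixture of normal distributions. *Biometrika*, 1970.
- C. M. Bishop. Mixture density networks. Technical report, Aston University, 1994.
- F. Bolley and C. Villani. Weighted Csiszár–Kullback–Pinsker inequalities and applications to transportation inequalities. *Annales de la Faculté des Sciences de Toulouse*, 2005.
- A. P. Dempster, N. M. Laird and D. B. Rubin. Maximum likelihood from incomplete data via the EM algorithm. *Journal of the Royal Statistical Society B*, 1977.
- A. Ghassami, J. M. Robins and A. Rotnitzky. Debiased ill-posed regression. arXiv:2505.20787, 2025.
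- S. Ghosal and A. van der Vaart. Posterior convergence rates of Dirichlet mixtures at smooth densities. *Annals of Statistics*, 2007.
- J. Hartford, G. Lewis, K. Leyton-Brown and M. Taddy. Deep IV: A flexible approach for counterfactual prediction. *ICML*, 2017.
- N. Ho, C.-Y. Yang and M. I. Jordan. Convergence rates for Gaussian mixtures of experts. *Journal of Machine Learning Research*, 2022.
- J. Kim, D. Meunier, A. Gretton, T. Suzuki and Z. Li. Optimality and adaptivity of deep neural features for instrumental variable regression. arXiv:2501.04898, 2025.
- W. Kruijer, J. Rousseau and A. van der Vaart. Adaptive Bayesian density estimation with location-scale mixtures. *Electronic Journal of Statistics*, 2010.
- J. Q. Li and A. R. Barron. Mixture density estimation. *NeurIPS*, 1999.
- Z. Li, H. Lan, V. Syrgkanis, M. Wang and M. Uehara. Regularized DeepIV with model selection. arXiv:2403.04236, 2024.
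- B. G. Lindsay. The geometry of mixture likelihoods: A general theory. *Annals of Statistics*, 1983.
- G. Luo, H. Lu, A. J. Loza and Q. Liu. BGM-IV: AI-powered Bayesian generative modeling for non-linear instrumental variable regression. arXiv:2605.07029, 2026.
- Y. Ma, Y. Wu and P. Yang. On the best approximation by finite Gaussian mixtures. *IEEE Transactions on Information Theory*, 2025.
- J. S. Marron and M. P. Wand. Exact mean integrated squared error. *Annals of Statistics*, 1992.
- D. Meunier, Z. Li, T. Christensen and A. Gretton. Nonparametric instrumental regression via kernel methods is minimax optimal. arXiv:2411.19653, 2024.
- R. Nickl. Donsker-type theorems for nonparametric maximum likelihood estimators. *Probability Theory and Related Fields*, 2007.
- A. Norets. Approximation of conditional densities by smooth mixtures of regressions. *Annals of Statistics*, 2010.
- F. Otto and C. Villani. Generalization of an inequality by Talagrand and links with the logarithmic Sobolev inequality. *Journal of Functional Analysis*, 2000.
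- A. R. Runnalls. Kullback–Leibler approach to Gaussian mixture reduction. *IEEE Transactions on Aerospace and Electronic Systems*, 2007.
- D. Shao, A. Soleymani, F. Quinzan and M. Kwiatkowska. Double machine learning for conditional moment restrictions: IV regression, proximal causal learning and beyond. arXiv:2506.14950, 2025.
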